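\documentclass[aps,pra,nofootinbib,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\md}{\,\mathrm{mod}\,}

\begin{document}

\title{On the entropy profiles of iid sums of a given incommensurability rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe how far the Shannon entropy of a sum of $N$ iid discrete real random variables can exceed the term $\frac r2\log N$ fixed by their incommensurability rank $r$. When the entropy and the rank are finite, the excess equals $g(N)+O(\log(2+g(N)))$ for some nonnegative concave sublinear function $g$. Conversely, every such $g$ is the excess of a bounded random variable of any given rank $r\geq1$, up to an error $O(r+g(N)^{2/3})$ for all $N$. This disproves the logarithmic upper bound suggested by Castellano and Sekatski. The exponent $2/3$ is optimal: every unbounded $g$ is within a constant factor of one that no iid sum follows with error $o(g^{2/3})$. The obstruction is an entropy inequality, valid in all abelian groups, which limits how abruptly linear growth can end.
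\end{abstract}
\maketitle

\section{Introduction and background}

Consider the sum $T_N=X_1+\dots+X_N$ of independent copies of a non-deterministic discrete real random variable $X$, with set of atoms $\chi$ and finite Shannon entropy. Logarithms are in base $2$, and we write
\[
H_N:=H(T_N),\qquad H_0:=0,\qquad \Delta_N:=H_N-H_{N-1}.
\]
Our question is which sequences can occur as $H_N$, and with what accuracy they can be prescribed.

For continuous summands of finite variance there is little freedom. Once finite, the differential entropy of $T_N$ is $\frac12\log N$ plus a convergent term~\cite{Barron,ABBN}. The same is true of $H_N$ when $X$ has finite variance and $\chi$ is a lattice set, meaning a subset of some $a+h\Z$~\cite{Takano,GK}. To treat other supports, Castellano and Sekatski~\cite{CS} introduced the incommensurability rank. We use the following form of it, which is shown to agree with theirs in the Appendix.

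\begin{defn}\label{def:rank}
The {\bf rank} $r=r(X)$ is the dimension over $\Q$ of the rational span of $\chi-\chi$. When it is finite, the {\bf excess entropy} is $E_N:=H_N-\frac r2\log N$.
\end{defn}

\begin{thm}\cite{CS}\label{th:CS}
If $X$ has finite variance and finite rank $r$, then $H_N\geq\frac r2\log(2\pi e\lambda N)-o(1)$ for a constant $\lambda>0$ depending on the law of $X$.
\end{thm}

For finite $\chi$ this is tight up to a constant, since $T_N$ is then described by $r$ integer coordinates of variance $O(N)$. In their conclusion, the authors of~\cite{CS} suspect that it is not tight in general, ask for an upper bound, and suggest $H_N\leq\frac{2r-1}2\log N+O(1)$.

We show that the rank gives no upper bound beyond sublinearity, even for bounded $X$, and we identify everything that can occur. Call a nonnegative concave sublinear function a profile. For finite entropy and finite rank, the excess follows a profile $g$ up to an error of order $\log g$ (Theorem~\ref{th:necessary}). Every profile is followed, in every finite rank, up to an error of order $g^{2/3}$ (Theorem~\ref{th:realize}). Finally, the exponent $2/3$ cannot be lowered, at any unbounded order of growth (Theorem~\ref{th:optimal}). So concavity is the only constraint at first order, while at order $g^{2/3}$ there is a further one.

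The closest earlier results that we know concern finitely supported random walks on non-abelian groups~\cite{Erschler,Brieussel,AV,BZ}. In particular, Brieussel and Zheng~\cite{BZ} realize as an entropy function, up to multiplicative constants, every $f$ for which $f(t)/\sqrt t$ and $t/f(t)$ are nondecreasing. Infinitely supported walks adapted to a chain of finite subgroups were used in~\cite{BBP} to produce a wide range of return probabilities. Hermon and Olesker-Taylor~\cite{HOT} showed that an abelian walk with random generators typically mixes when the entropy of the corresponding free walk reaches that of the group, and our construction applies this principle on many levels at once. The varentropy inequalities of~\cite{HHPS,BHS} bound the width of the mixing window of abelian walks from above. Our inequality goes in the other direction, as it forces the slope of the entropy to change gradually.\\

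We end this section with some standard facts. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_X$ may also depend on the law of $X$. For independent variables of finite entropy in an abelian group~\cite{KV},
\begin{equation}\label{eq:KV}
0\leq H(A+B+Z)-H(A+B)\leq H(A+Z)-H(A).
\end{equation}
Hence $H_N$ is nondecreasing and concave. It is also classical that $\Delta_N\to0$~\cite{KV}. The maximum entropy properties of the geometric and Gaussian laws~\cite{CT} give
\begin{align}
H(A)&\leq\theta\log\big(e(1+1/\theta)\big)&&\text{if $A\in\{0,1,2,\dots\}$ and $\E A\leq\theta$},\label{eq:mean}\\
H(A)&\leq\tfrac12\log\big(2\pi e({\rm Var}(A)+\tfrac1{12})\big)&&\text{if $A\in\Z$}.\label{eq:var}
\end{align}
A binomial or Poisson variable of variance $v$ has no atom heavier than $C/\sqrt v$. A multinomial vector with $K$ trials and $r+1$ outcomes of fixed positive probabilities has entropy $\frac r2\log(K+1)+O(1)$~\cite{Kaji}. Lastly, for independent integer variables $A,B$ and positive integers $q,q'$,
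\begin{equation}\label{eq:digits}
H\big((A+qB)\md qq'\big)\geq H(A\md q)+H(B\md q').
\end{equation}
Indeed, the variable on the left determines $A\md q$, and once $A$ is known it determines $B\md q'$. This also holds for $q'=\infty$, by which we mean no reduction.

\section{Profiles and a first restriction}

\begin{defn}
A {\bf profile} is a concave function $g:[0,\infty)\to[0,\infty)$ with $g(t)/t\to0$ as $t\to\infty$.
\end{defn}

For a profile, $g(t)$ is nondecreasing and $g(t)/t$ is nonincreasing. To compare $E_N$ with a profile we first need to know that it cannot drop by much. Inequalities of this type go back to Tao~\cite{Tao}. The proof below uses the familiar device of adding uniform noise and applying the continuous entropy power inequality, as in~\cite{Gavalakis,Wang}.

\begin{lem}\label{lem:mono}
If $X$ has finite entropy and finite rank, then $E_M\geq E_N-C_X$ for all $M\geq N\geq1$.
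\end{lem}

\begin{proof}
Since $H_M$ is nondecreasing, it is enough to treat $M=kN$ with $k\geq2$. After a shift and a choice of basis, $X$ takes values in $\Q^r$ and $0,e_1,\dots,e_r$ are atoms. Let $\pi$ be the reduction modulo $\Z^r$. Write $T=T_M$ as a sum of independent copies $T^{(1)},\dots,T^{(k)}$ of $T_N$. Let $U_1,\dots,U_k$ be independent uniform variables on $[0,1)^r$, and put $W=U_2+\dots+U_k$. With $h$ the differential entropy, $h(A+U_1|\pi A)=H(A|\pi A)$ for any discrete $A$ independent of $U_1$.

The entropy power inequality~\cite{Stam,BC} implies $h(\sum_{i=1}^kA_i)\geq\frac1k\sum_ih(A_i)+\frac r2\log k$ for independent vectors in $\mathbb R^r$ with bounded densities and finite entropies. Apply it to $A_i=T^{(i)}+U_i$, conditionally on all the $\pi T^{(i)}$. These determine $\pi T$, so
\begin{equation}\label{eq:epi}
h(T+U_1+W|\pi T)\geq H(T_N|\pi T_N)+\tfrac r2\log k .
\end{equation}

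We now remove the noise. Let $\mathcal F$ record which of the $M$ summands fall outside $\{0,e_1,\dots,e_r\}$, together with their values. It determines $\pi T$ and is independent of $W$. Given $\mathcal F$, the sum $T$ is a translate of a multinomial vector whose number of trials $K$ is binomial with parameters $M$ and some $p=p(X)>0$. Each coordinate of $T+U_1+W$ then has conditional variance at most $M$. Therefore
\begin{align*}
h(T+U_1+W|\pi T)-H(T|\pi T)&=I(W;T+U_1+W|\pi T)\leq I(W;T+U_1+W|\mathcal F)\\
&\leq\tfrac r2\log(2\pi eM)-\tfrac r2\E\log(K+1)+C_X\leq C_X ,
\end{align*}
where the last step uses $\E\log(K+1)\geq-\log\E\frac1{K+1}\geq\log(pM)$. Combining this with \eqref{eq:epi} and $H(\pi T)\geq H(\pi T_N)$ gives $H_M\geq H_N+\frac r2\log k-C_X$.
\end{proof}

\begin{thm}\label{th:necessary}
If $X$ has finite entropy and finite rank $r$, there is a profile $g$ such that for all $N\geq1$
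\[
g(N)-\tfrac r2\log(1+g(N))-C_X\leq E_N\leq g(N).
\]
\end{thm}

\begin{proof}
Fix $N$, and set $\beta_N=\frac r2\log(1+N\Delta_N)$ and $M_0=\lceil N/(1+N\Delta_N)\rceil$. By concavity $H_M\leq H_N+\Delta_N(M-N)$ for all $M$, so that
\[
E_M\leq E_N+\beta_N+\Delta_N(M-N)\qquad\text{for }M\geq M_0 .
\]
For $1\leq M<M_0$ the same bound holds up to an additive $C_X$, by Lemma~\ref{lem:mono} and $\Delta_N(M_0-1)\leq1$. We can thus choose $C_1$, depending only on the law of $X$, such that the affine functions
\[
\Lambda_N(t):=E_N+\beta_N+C_1+\Delta_N(t-N)
\]
satisfy $\Lambda_N(M)\geq E_M+\Delta_1$ for all $M,N\geq1$. In particular $\Lambda_N(0)=\Lambda_N(1)-\Delta_N\geq0$. Since $\Delta_N\to0$, the function $g=\inf_N\Lambda_N$ is a profile, and $E_N\leq g(N)\leq E_N+\beta_N+C_1$.

Finally, $\Lambda_N(0)\geq0$ gives $N\Delta_N\leq g(N)+\beta_N+C_1$. As $\beta_N\leq\frac12N\Delta_N+C_X$, we get $N\Delta_N\leq2g(N)+C_X$, and hence $\beta_N\leq\frac r2\log(1+g(N))+C_X$.
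\end{proof}

\section{Binary blocks and the realization of every profile}

A profile is, up to one bit, a sum of functions $\min\{1,t/u\}$. Each of them describes a binary digit that gains entropy at a constant rate and is full at time $u$. We first realize a block of $d$ digits that fill at comparable times. It is convenient to work in continuous time, and errors will be weighted by
\[
\omega(x):=\min\{x^{5/6},1/x\}.
\]

\begin{lem}\label{lem:block}
Let $\tau>0$, let $u_1\geq\dots\geq u_d$ lie in $[\tau,4\tau)$, and put $\gamma(t)=\sum_{i=1}^d\min\{1,t/u_i\}$. There is a compound Poisson process $S(t)$, with jumps in $\{0,\dots,2^d-1\}$ and rate at most $2d^{2/3}/\tau$, such that
\begin{align}
H(S(t))&\leq\gamma(t)+Cd^{2/3}\omega(t/\tau)&&\text{for }0<t\leq4\tau,\label{eq:blockup}\\
H(S(t)\md2^d)&\geq\gamma(t)-Cd^{2/3}\omega(t/\tau)&&\text{for all }t>0.\label{eq:blocklow}
\end{align}
\end{lem}

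\begin{proof}
Set $m=d^{2/3}$, $\lambda=m/\tau$ and $x=t/\tau$. For $0\leq k\leq d$ let $\ell_k=\lambda^{-1}\sum_{i\leq k}1/u_i$, so that $0=\ell_0\leq\dots\leq\ell_d\leq d^{1/3}$. Because the $u_i$ are ordered,
\begin{equation}\label{eq:Gamma}
\Gamma(\nu):=\gamma(\nu/\lambda)=\min_{0\leq k\leq d}\,(\nu\ell_k+d-k).
\end{equation}
This function is $d^{1/3}$-Lipschitz and equals $d$ for $\nu\geq4m$.

Let $\nu_0=\lceil4m\rceil$ and $a_k=\lceil\ell_k+\log\nu_0\rceil$. Let $W$ be a uniform binary word of length $a_d$, and denote by $W^{(k)}$ its prefix of length $a_k$. Given maps $\phi_k:\{0,1\}^{a_k}\to\{0,1\}$, to be chosen below, define
\[
\phi(W):=\sum_{k=1}^d2^{k-1}\phi_k(W^{(k)}).
\]
We take $S=S'+S''$ with independent compound Poisson terms. The process $S'$ has rate $\lambda$ and jumps distributed as $\phi(W)$. The process $S''$ has rate $1/(d^{1/3}\tau)$ and jumps uniform on $\{0,\dots,2^d-1\}$.

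\smallskip\noindent\emph{Upper bound.} Let $x\leq4$ and $0\leq k\leq d$. The residue $S'(t)\md2^k$ is determined by the number of occurrences of each prefix of length $a_k$. These are $2^{a_k}$ Poisson variables of mean $mx2^{-a_k}$. Using \eqref{eq:mean} and $2^{a_k}\leq10m2^{\ell_k}$, we find
\[
H(S'(t)\md2^k)\leq mx\log\Big(e\Big(1+\frac{2^{a_k}}{mx}\Big)\Big)\leq mx\ell_k+mx\log\frac{14e}x .
\]
The next $d-k$ binary digits of $S'(t)$ have entropy at most $d-k$. The quotient $\lfloor2^{-d}S'(t)\rfloor$ does not exceed the number of jumps, so by \eqref{eq:mean} its entropy is at most $mx\log(5e/x)$. The process $S''$ makes on average $xd^{-1/3}\leq x$ jumps of $d$ bits each, so $H(S''(t))\leq mx+x\log(5e/x)$. Adding these bounds and minimizing over $k$ with \eqref{eq:Gamma} proves \eqref{eq:blockup}, for any choice of the $\phi_k$.

\smallskip\noindent\emph{Choice of the maps.} We use random coding. For independent words $W_i$, let $\Sigma_\nu=\sum_{i\leq\nu}\phi(W_i)\md2^d$. Let $p_\nu$ be the probability that two independent copies of $\Sigma_\nu$ coincide. We estimate its average when all values of all the $\phi_k$ are independent fair bits, for $1\leq\nu\leq\nu_0$.

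The two copies involve $2\nu$ words. Call a level $k\geq1$ paired if every prefix of length $a_k$ occurs an even number of times among them. Let $K$ be the largest paired level, or $0$ if there is none. A union bound over perfect matchings gives
\[
\Pr(K=k)\leq(2\nu-1)!!\,2^{-\nu a_k}\leq(\nu2^{-a_k})^\nu\leq2^{-\nu\ell_k}\qquad(k\geq1),
\]
and the final bound is trivial for $k=0$.

Now fix the words. The difference of the two sums is $\sum_k2^{k-1}\sum_wc_k(w)\phi_k(w)$, where $c_k(w)$ is the difference between the numbers of occurrences of the prefix $w$. Modulo $2^k$ it depends only on $\phi_1,\dots,\phi_k$. If $k>K$, some $c_k(w)$ is odd. Conditionally on $\phi_1,\dots,\phi_{k-1}$, the difference then vanishes modulo $2^k$ with probability at most $1/2$. It therefore vanishes modulo $2^d$ with probability at most $2^{-(d-K)}$, and
\[
\E_\phi\,p_\nu\leq\sum_{k=0}^d2^{-\nu\ell_k-(d-k)}\leq(d+1)2^{-\Gamma(\nu)}.
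\]
Fix maps for which $\sum_{\nu=1}^{\nu_0}2^{\Gamma(\nu)}p_\nu\leq\nu_0(d+1)$. Since $H(\Sigma_\nu)\geq-\log p_\nu$, we obtain
\begin{equation}\label{eq:fixednu}
H(\Sigma_\nu)\geq\Gamma(\nu)-\log(\nu_0(d+1))\geq\Gamma(\nu)-Cd^{1/3}.
\end{equation}
This is trivial for $\nu=0$. It extends to $\nu>\nu_0$, where $\Gamma$ is constant and $H(\Sigma_\nu)$ is nondecreasing.

\smallskip\noindent\emph{Lower bound.} The number $\Pi$ of jumps of $S'$ up to time $t$ is Poisson with mean $mx$. Conditioning on it and using \eqref{eq:fixednu},
\begin{equation}\label{eq:poissonized}
H(S(t)\md2^d)\geq H(S'(t)\md2^d)\geq\E\,\Gamma(\Pi)-Cd^{1/3}.
\end{equation}
For $1\leq x\leq8$ we have $\E\,\Gamma(\Pi)\geq\Gamma(mx)-d^{1/3}\sqrt{mx}\geq\gamma(t)-Cm$, which gives \eqref{eq:blocklow}.

For $x\leq1$, note that $t\mapsto H(S(t)\md2^d)$ is continuous, vanishes at $0$, and is concave by \eqref{eq:KV}. As $\gamma$ is linear on $[0,\tau]$, the case $x=1$ yields the lower bound $\gamma(t)-Cmx$.

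For $x\geq8$, Chebyshev's inequality gives $\Pr(\Pi<4m)\leq4/(mx)$. By \eqref{eq:poissonized}, the entropy of $S'(t)\md2^d$ is then at least $d-Cd^{1/3}$. If $S''$ has jumped by time $t$, the residue $S(t)\md2^d$ is uniform. Conditioning on whether this has happened,
\[
d-H(S(t)\md2^d)\leq Cd^{1/3}e^{-x/d^{1/3}}\leq Cd^{2/3}/x .\qedhere
\]
\end{proof}

Placing blocks one after another in a binary expansion gives the converse of Theorem~\ref{th:necessary}.

\begin{thm}\label{th:realize}
For every profile $g$ and every integer $r\geq1$ there is a bounded discrete random variable $X$, of finite entropy and rank $r$, such that
\begin{equation}\label{eq:realize}
\Big|H(T_N)-\frac r2\log N-g(N)\Big|\leq C\big(r+g(N)^{2/3}\big)\qquad\text{for all }N\geq1,
\end{equation}
where $C$ is an absolute constant. For $r=1$ its values can be taken to be dyadic rationals in $[0,2)$. For $r=1$ there is also an integer-valued, unbounded $X$ of finite entropy satisfying \eqref{eq:realize}.
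\end{thm}

\begin{proof}
Replace $g$ on $[0,1]$ by $tg(1)$. This preserves concavity and the values $g(N)$. The measure $\sigma=-g''$ is then carried by $[1,\infty)$, and $g(t)=\int\min\{1,t/s\}\,s\,d\sigma(s)$. Let $u(y)\in[1,\infty]$ be the infimum of the $s\geq 1$ with $\int_{[1,s]}v\,d\sigma(v)\geq y$. Then $g(t)=\int_0^\infty\min\{1,t/u(y)\}\,dy$. The integrand is nonincreasing and at most $1$, so
\[
g(t)-1\leq\sum_{i\geq1}\min\{1,t/u(i)\}\leq g(t).
\]
Group the finite values $u(i)$ according to the intervals $[4^n,4^{n+1})$. Let $\tau_1<\tau_2<\dots$ be the left endpoints of the occupied intervals. This list may be finite or empty. The $j$th group has a finite size $d_j$ and defines a function $\gamma_j$ as in Lemma~\ref{lem:block}. Let $S_j$ be independent processes given by that lemma, and put $G_j=d_1+\dots+d_j$, with $G_0=0$. We have
\begin{equation}\label{eq:gammas}
g-1\leq\sum_j\gamma_j\leq g,\qquad\gamma_j(t)\geq\tfrac14d_j\min\{1,t/\tau_j\}.
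\end{equation}
In particular $\sum_jd_j/\tau_j\leq4g(1)$, so the total jump rate is finite.

Fix $N$ and let $x_j=N/\tau_j$. By \eqref{eq:gammas}, $d_j^{2/3}\omega(x_j)\leq(4g(N))^{2/3}\min\{x_j^{1/6},1/x_j\}$. The $\tau_j$ are distinct powers of $4$, so
\begin{equation}\label{eq:errors}
\sum_jd_j^{2/3}\omega(x_j)\leq Cg(N)^{2/3}.
\end{equation}
Let $J$ be the number of blocks with $4\tau_j\leq N$. For these $\gamma_j(N)=d_j$, and to all the others \eqref{eq:blockup} applies. Hence
\begin{align}
G_J+\sum_{j>J}H(S_j(N))&\leq g(N)+Cg(N)^{2/3},\label{eq:sumup}\\
\sum_jH(S_j(N)\md2^{d_j})&\geq g(N)-1-Cg(N)^{2/3}.\label{eq:sumlow}
\end{align}

\smallskip\noindent\emph{The bounded example.} Let $Z(t)=\sum_j2^{-G_j}S_j(t)$. Modulo $1$, the first $J$ terms together take at most $2^{G_J}$ values. So $H(Z(N)\md1)$ is at most the left side of \eqref{eq:sumup}.

For a lower bound, drop the terms with $j>n$, which cannot increase the entropy. After multiplication by $2^{G_n}$, what remains is $S_n+2^{d_n}S_{n-1}+\cdots$ modulo $2^{G_n}$. Apply \eqref{eq:digits} repeatedly and let $n$ grow. This shows that $H(Z(N)\md1)$ is at least the left side of \eqref{eq:sumlow}. Thus
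\begin{equation}\label{eq:mod1}
|H(Z(N)\md1)-g(N)|\leq1+Cg(N)^{2/3}.
\end{equation}

Let $Y$ be the fractional part of $Z(1)$, which is a dyadic rational. Choose reals $\theta_1=1,\theta_2,\dots,\theta_r$ linearly independent over $\Q$, take independent fair bits $B_1,\dots,B_r$, and set
\[
X:=Y+\theta_1B_1+\dots+\theta_rB_r .
\]
This variable is bounded and has rank $r$. Let $R$ be the sum of $N$ copies of $Y$, so that $R\md1$ has the law of $Z(N)\md1$. Let $B$ be an independent binomial variable with parameters $N$ and $1/2$. By linear independence,
\[
H(T_N)=H(R\md1)+H\big(\lfloor R\rfloor+B\,\big|\,R\md1\big)+(r-1)H(B).
\]
The middle term is at least $H(B)=\frac12\log N+O(1)$. It is at most $\frac12\log N+C$ by \eqref{eq:var}, since $\lfloor R\rfloor+B$ has variance at most $CN$. Together with \eqref{eq:mod1} this proves \eqref{eq:realize}. The case $N=1$ shows that $H(X)$ is finite.

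\smallskip\noindent\emph{The integer example.} Put $\tau_0=1$, and let $\Pi_j$, $j\geq0$, be further independent Poisson processes of rates $1/\tau_j$. Take $X=\tilde Z(1)$, where
\[
\tilde Z(t):=\Pi_0(t)+\sum_{j\geq1}\sqrt{\tau_j}\,2^{G_{j-1}}\big(S_j(t)+2^{d_j}\Pi_j(t)\big).
\]
Then $X$ is integer-valued and $T_N$ has the law of $\tilde Z(N)$. The terms with $j\leq J$, including $\Pi_0$, have total variance at most
\[
N+\sum_{j=1}^J(2d_j^{2/3}+1)4^{G_j}N\leq(1+3G_J)4^{G_J}N .
\]
Also $\sum_{j>J}H(\Pi_j(N))\leq C$ by \eqref{eq:mean}. As $G_J\leq g(N)$, the upper bound in \eqref{eq:realize} follows from \eqref{eq:var} and \eqref{eq:sumup}.

For the lower bound, let $q_j=\sqrt{\tau_{j+1}/\tau_j}$, with $q_j=\infty$ if $j$ is the last index. The ratios of consecutive coefficients in $\tilde Z$ are the integers $q_0,2^{d_1},q_1,2^{d_2},\dots$. Using \eqref{eq:digits} as before,
\begin{equation}\label{eq:intlow}
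H(T_N)\geq\sum_{j\geq1}H(S_j(N)\md2^{d_j})+\sum_{j\geq0}H(\Pi_j(N)\md q_j).
\end{equation}
For a unimodal law on $\Z$, the probabilities of two residue classes modulo $q$ differ by at most twice the largest atom. Hence $H(\Pi_j(N)\md q_j)\geq-\log(1/q_j+C\sqrt{\tau_j/N})$. Let $j_*$ be the largest index with $\tau_{j_*}\leq N$. The bound is at least $\log q_j-C\sqrt{\tau_{j+1}/N}$ for $j<j_*$, and at least $\frac12\log(N/\tau_{j_*})-C$ for $j=j_*$. The last sum in \eqref{eq:intlow} is therefore at least $\frac12\log N-C$, and \eqref{eq:sumlow} finishes the proof.
\end{proof}

For instance, for every $0<\beta<1$ some dyadic rational variable in $[0,2)$ has $H_N=N^\beta+O(N^{2\beta/3})$, although its rank is one. This disproves the upper bound suggested in~\cite{CS}.

For $g(t)=a\log(1+t)$ the block sizes $d_j$ are bounded, and so is the left side of \eqref{eq:errors}. The bounded example then has $H_N=(\frac r2+a)\log N+O(1)$. Thus every real number at least $r/2$ occurs as the prefactor of $\log N$ in rank $r$.

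Theorems~\ref{th:necessary} and~\ref{th:realize} together give a complete description at first order.

\begin{cor}\label{cor:class}
Let $r\geq1$ be an integer and let $a_N\to\infty$. The following are equivalent:
\begin{enumerate}
\item $E_N\sim a_N$ for some discrete $X$ of finite entropy and rank $r$;
\item $E_N\sim a_N$ for some bounded discrete $X$ of finite entropy and rank $r$;
\item $a_N\sim g(N)$ for some profile $g$.
\end{enumerate}
\end{cor}

\section{Corners and the optimal exponent}

The exponent in Lemma~\ref{lem:block} comes from a compromise. If $d$ bits are delivered by about $m$ jumps, the sum forgets the order of the jumps, which bends the entropy curve by about $m$. The number of jumps also fluctuates by $\sqrt m$, which rounds every corner by about $d/\sqrt m$. The two effects balance at $m=d^{2/3}$.

We now prove that no random variable avoids this compromise. In this section $X$ may take values in any abelian group. We start with a strict form of the data processing inequality for the relative entropy $D$. It exploits the symmetry between two summands, as the usual proofs of the Choquet--Deny theorem do.

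\begin{lem}\label{lem:contract}
Let $P,Q$ be probability distributions on a countable abelian group, with $D(Q\|P)<\infty$. Then
\[
2D(Q\|P)-D(Q*P\|P*P)-D(Q*Q\|P*Q)\geq c\min\{1,D(Q\|P)\}.
\]
\end{lem}

\begin{proof}
Write $D=D(Q\|P)$ and $\rho=Q/P$. On the product space, let $\rho$ and $\rho'$ denote this ratio evaluated at the first and second coordinates. Addition maps $\mathsf M=\frac12(Q\otimes P+P\otimes Q)$ to $P*Q$. By data processing,
\begin{align*}
D(Q*P\|P*P)&\leq D(\mathsf M\|P\otimes P)=D-F,&F&:=D(Q\otimes P\|\mathsf M),\\
D(Q*Q\|P*Q)&\leq D(Q\otimes Q\|\mathsf M)=D-R,&R&:=\E_{Q\otimes Q}\log\frac{\rho+\rho'}{2\sqrt{\rho\rho'}} .
\end{align*}
The integrand of $R$ is nonnegative. It remains to prove $F+R\geq c\min\{1,D\}$. Consider
\[
\psi_1(y)=y\log y-(y-1)\log e,\qquad\psi_2(y)=y\log\frac{2y}{1+y}-\frac{y-1}2\log e .
\]
We have $D=\E_P\psi_1(\rho)$. Passing to the first marginal gives $F\geq D(Q\|\frac{P+Q}2)=\E_P\psi_2(\rho)$. Both functions vanish at $1$ together with their first derivatives, and $\psi_2''(y)=\psi_1''(y)/(1+y)^2>0$. Consequently $\psi_1\leq33^2\psi_2$ on $[0,32]$, and $\psi_2(y)\geq cy$ for $y\geq2$. It follows that
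\[
Q(\rho>2)\leq CF,\qquad D\leq33^2F+\E_Q[\mathbf1_{\rho>32}\log\rho].
\]
If $Q(\rho>2)>1/2$, then $F\geq c$ and we are done. Otherwise, restrict the expectation defining $R$ to the event $\{\rho>32,\ \rho'\leq2\}$. There the integrand is at least $\frac12\log(\rho/8)\geq\frac15\log\rho$. So $R\geq\frac1{10}\E_Q[\mathbf1_{\rho>32}\log\rho]$, and $D\leq33^2F+10R$.
\end{proof}

Let $P_n$ be the law of $T_n$. For an atom $x$ of $X$ define
\[
i_n(x):=D(\delta_x*P_{n-1}\|P_n)\leq-\log\Pr(X=x).
\]
This is nonincreasing in $n$, and $\E\,i_n(X)=I(X_n;T_n)=\Delta_n$. For $Q=\delta_x*P_{n-1}$ and $P=P_n$, the two subtracted terms in Lemma~\ref{lem:contract} are $i_{2n}(x)$ and $i_{2n-1}(x)\geq i_{2n}(x)$. Averaging over $x$ gives
\begin{equation}\label{eq:few}
\E\min\{1,i_n(X)\}\leq C(\Delta_n-\Delta_{2n}).
\end{equation}
In words, when the entropy is almost linear, its slope is carried by rare steps. The number of such steps fluctuates, and this leads to the following inequality.

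\begin{thm}\label{th:corner}
Let $X$ be a discrete random variable of finite entropy in an abelian group. Let $n\geq1$ be such that $\Delta_n\leq1$, and put $\kappa=\Delta_n-\Delta_{2n}$. Then for all integers $1\leq k\leq2n$,
\begin{equation}\label{eq:corner}
2H_{4n}-H_{4n-k}-H_{4n+k}\leq C\Big(1+n\kappa+k^2\Delta_n\sqrt{\kappa/n}\Big),
\end{equation}
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Let $A=\{x:i_n(x)>1\}$ and $\alpha=\Pr(X\in A)$. By \eqref{eq:few},
\begin{equation}\label{eq:split}
\alpha+\E[i_n(X)\mathbf1_{X\notin A}]\leq C\kappa .
\end{equation}
If $\alpha>1/2$, then $\kappa\geq c$, and \eqref{eq:corner} holds because its left side is at most $k\Delta_n\leq2n$. So assume $\alpha\leq1/2$.

Let $Y_1,Y_2,\dots$ have the law of $X$ conditioned on $A$, and let $Z$ have the law of $X$ conditioned on its complement. We take them independent of each other and of $T_n$. Let $K_l$ be the number of indices $n<i\leq n+l$ with $X_i\in A$, and define
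\[
f(j):=H(T_n+Y_1+\dots+Y_j),\qquad\Phi(l):=\E f(K_l).
\]
If $\alpha=0$ we simply have $\Phi\equiv H_n$. By \eqref{eq:KV}, $f$ is concave and nondecreasing.

We first compare $H_{n+l}$ with $\Phi(l)$. Given $K_l=j$, the sum $T_{n+l}$ is distributed as $T_n+Y_1+\dots+Y_j$ plus $l-j$ independent copies of $Z$. By \eqref{eq:KV}, each copy of $Z$ adds an entropy between $0$ and
\[
H(T_n+Z)-H(T_n)=I(Z;T_n+Z)\leq\E\,i_{n+1}(Z)\leq\E\,i_n(Z).
\]
The first inequality holds because mutual information is at most the average divergence from any fixed output law, here $P_{n+1}$. The mean number of copies is $l(1-\alpha)$. Using \eqref{eq:split}, and \eqref{eq:mean} for $H(K_l)$, we obtain for $0\leq l\leq5n$
\begin{equation}\label{eq:approx}
0\leq H_{n+l}-\Phi(l)\leq H(K_l)+Cl\kappa\leq C(1+n\kappa).
\end{equation}

Next we bound the curvature of $\Phi$. As $K_l$ is binomial,
\begin{align*}
2\Phi(l+1)-\Phi(l)-\Phi(l+2)&=\alpha^2\sum_j\Pr(K_l=j)\big[2f(j+1)-f(j)-f(j+2)\big]\\
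&\leq\alpha^2\max_j\Pr(K_l=j)\,[f(1)-f(0)],
\end{align*}
because the brackets are nonnegative and telescope. The left inequality in \eqref{eq:approx} gives
\[
\alpha[f(1)-f(0)]=\Phi(1)-\Phi(0)\leq H_{n+1}-H_n\leq\Delta_n .
\]
For $l\geq n$ we have $\max_j\Pr(K_l=j)\leq C/\sqrt{n\alpha}$. The second difference above is then at most $C\Delta_n\sqrt{\alpha/n}\leq C\Delta_n\sqrt{\kappa/n}$.

Finally, $2\Phi(3n)-\Phi(3n-k)-\Phi(3n+k)$ is a sum of $k^2$ such second differences, counted with multiplicity, all with $l\geq n$. Together with \eqref{eq:approx} this proves \eqref{eq:corner}.
\end{proof}

We can now show that Theorem~\ref{th:realize} is sharp. The hard profiles are polygons, obtained by the usual discretization of a concave function along a lacunary sequence (compare~\cite{BZ}).

\begin{thm}\label{th:optimal}
There is an absolute constant $c>0$ with the following property. For every unbounded profile $g_0$ there is a profile $g$, with $g_0/8\leq g\leq g_0$ on $[1,\infty)$, such that
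\[
\limsup_{N\to\infty}\frac{\big|H(T_N)-\frac r2\log N-g(N)\big|}{g(N)^{2/3}}\geq c
\]
for every discrete $X$ of finite entropy in any abelian group and every real $r\geq0$.
\end{thm}

\begin{proof}
Let $N_0=1$, and let $N_{j+1}$ be the least power of two satisfying
\[
g_0(N_{j+1})\geq4g_0(N_j)\qquad\text{and}\qquad\frac{g_0(N_{j+1})}{N_{j+1}}\leq\frac{g_0(N_j)}{4N_j}.
\]
It exists because $g_0$ is unbounded and sublinear, and $N_{j+1}\geq16N_j$. Let $g$ be the piecewise linear function that vanishes at $0$ and agrees with $g_0$ at the $N_j$. It is a profile and $g\leq g_0$.

One of the two conditions fails at $N_{j+1}/2$. Hence either $g_0(N_{j+1})\leq8g_0(N_j)$, or $g_0(N_{j+1})/N_{j+1}\geq g_0(N_j)/(8N_j)$. In the first case the monotonicity of $g$ and $g_0$ gives $g\geq g_0/8$ on $[N_j,N_{j+1}]$. In the second case the monotonicity of $g(t)/t$ and $g_0(t)/t$ gives the same conclusion.

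Take $N=N_j$ with $j$ large, and put $v=g(N)$. Note that $v\to\infty$ and $v/N\to0$. The function $g$ is affine on $[N/8,N]$ and on $[N,2N]$, with slopes $s$ and $s'$ satisfying
\[
\frac{3v}{4N}\leq s\leq\frac vN,\qquad s'\leq\frac v{4N}.
\]
Suppose that the upper limit in the statement is less than some $\eta\leq1$. On $[N/8,2N]$ we have $g\leq2v$, and the logarithm varies by a bounded amount. So for large $j$,
\[
\big|H_M-\tfrac r2\log N-g(M)\big|\leq\epsilon:=2\eta v^{2/3}\qquad\text{for }N/8\leq M\leq2N .
\]
Let $n=N/4$. By concavity,
\[
\Delta_n\leq\frac{H_{N/4}-H_{N/8}}{N/8}\leq s+\frac{16\epsilon}N,\qquad\Delta_{2n}\geq\frac{H_N-H_{N/2}}{N/2}\geq s-\frac{4\epsilon}N .
\]
Thus $\kappa\leq20\epsilon/N$, and $\Delta_n\leq2v/N\leq1$ for large $j$.

Apply Theorem~\ref{th:corner} with $k=\lceil Nv^{-1/3}\rceil$, which satisfies $k\leq2Nv^{-1/3}\leq2n$ for large $j$. The left side of \eqref{eq:corner} is at least $k(s-s')-4\epsilon\geq\frac12v^{2/3}-4\epsilon$. The right side is at most $C(1+\epsilon+v^{1/3}\sqrt\epsilon)$. Dividing by $v^{2/3}$ and letting $j\to\infty$ gives $\frac12\leq C(\eta+\sqrt\eta)$. Hence $\eta$ is bounded below by an absolute constant.
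\end{proof}

\section{Conclusion}

For variables of finite entropy and finite rank $r$, the term $\frac r2\log N$ of Theorem~\ref{th:CS} is all that the rank can guarantee. Any concave sublinear growth can be added to it, even by a bounded variable, and to first order no other divergent excess is possible. The best accuracy available for all profiles is of order $g^{2/3}$.

This is a worst-case statement. Some profiles, such as multiples of $\log(1+t)$, are realized with bounded error, and we have not determined the best accuracy for a given smooth profile. It would also be interesting to know what replaces the exponent $2/3$ in non-abelian groups, where a product can remember the order of its factors and Lemma~\ref{lem:contract} is no longer available.

\appendix

\section{The incommensurability rank as a rational dimension}

In~\cite{CS}, disjoint nonempty sets $\chi_1,\dots,\chi_k$, none equal to $\{0\}$, are called incommensurable if the following holds. For each fixed number of terms taken from their union, with repetitions allowed, the total determines the subtotal coming from each $\chi_j$. The incommensurability rank of $\chi$ is the largest $k$ for which $\chi$ contains $k$ incommensurable lattice sets that are not all singletons. The next argument is essentially the one used in~\cite{CS} to prove that this number is invariant under shifts.

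\begin{lem}\label{lem:rank}
The incommensurability rank of $\chi$ equals the dimension over $\Q$ of the rational span of $\chi-\chi$.
\end{lem}

\begin{proof}
Take such a family, with $|\chi_1|\geq2$. Pick distinct $x_0,x_1\in\chi_1$, and a nonzero $x_j\in\chi_j$ for each $j\geq2$. Suppose that integers $c_j$ satisfy $\sum_jc_j=0$ and $\sum_jc_jx_j=0$. Their positive and negative parts describe two sums with the same number of terms and the same total. Incommensurability gives $c_jx_j=0$, hence $c_j=0$, for $j\geq2$. Then $c_0(x_0-x_1)=0$, so all the $c_j$ vanish. The $k$ differences $x_j-x_0$ are therefore linearly independent over $\Q$.

Conversely, let $x_0,\dots,x_k\in\chi$ have linearly independent differences $x_j-x_0$. Relabel them so that $0$, if present, is $x_0$. For a fixed number of terms, the total determines how often each $x_j$ is used. Hence the lattice sets $\{x_0,x_1\},\{x_2\},\dots,\{x_k\}$ are incommensurable.
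\end{proof}

Appendix~A of~\cite{CS} lists families that would give a larger rank than Lemma~\ref{lem:rank} allows, such as $\{1\},\{\pi\},\{1+\pi\},\{\sqrt2,2\sqrt2\}$. These are not incommensurable. In this example, the three terms $1,\pi,2\sqrt2$ and the three terms $1+\pi,\sqrt2,\sqrt2$ have the same total.

\end{document}
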